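# Ballot Decoding: Turning Private Reports into Samples, Optimally, and with Little Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Hadamard Response (HR) learns a $k$-ary distribution $p$ to distance $\alpha$ from $O(k^2/\varepsilon^2\alpha^2)$ $\varepsilon$-locally private reports when $\varepsilon\le 1$. We ask how many reports it takes to produce *one sample* whose law is within $\alpha$ of $p$.

If the number of users is fixed in advance, one sample costs as much as the whole distribution. Equivalently, the bias caused by projecting an estimate onto the simplex is unavoidable. If the server may decide when to stop, the cost falls to $\Theta(k^2/\varepsilon^2\alpha)$ on average, and to $\Theta(k^2\log(1/\alpha)/\varepsilon^2)$ with probability $0.99$.

We propose *ballot decoding*, which attains all three bounds at once from unmodified HR reports, in logarithmic memory. The matching lower bounds hold for every fully interactive protocol, and follow from an inequality that compares three input distributions. We also treat larger $\varepsilon$, any number of output samples, and approximate privacy.

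## 1 Introduction

Many uses of data call for samples rather than estimates. Simulations and synthetic records are made of samples, and most statistical procedures take samples as input. Under *local differential privacy (LDP)* [7], the server holds only randomized reports. If it could convert them into draws from the population, it could run any of these procedures unchanged.

Acharya, Sun and Zhang [1] introduced Hadamard Response, which estimates a distribution with the optimal order of users, short messages and nearly linear time. Their estimate is unbiased, but it can have negative entries, so one cannot sample from it. A footnote in [1] projects it onto the simplex. This preserves the order of the error but introduces a bias, and for sampling the bias is all that matters: a draw from a random distribution $\hat p$ has law $\mathbb E[\hat p]$.

Without privacy, one user provides a perfect sample, whereas learning takes $k/\alpha^2$ users. One might hope for a similar gap under LDP.

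**1. Budget.** How many users are needed for one sample, if their number is fixed in advance?

HR treats all users alike and uses no shared randomness. Its reports therefore form an i.i.d. stream, which the server can stop reading at any time.

**2. Mean cost.** How many users are needed on average?

An average can be dominated by rare long runs.

**3. Typical cost.** How many users suffice on most runs?

Finally, the decoder of [1] stores a histogram with $\Theta(k)$ entries, although a sample has only $\log k$ bits.

**4. Memory.** How much must the server store?

We show that the first three questions have three different answers, and that one decoder with logarithmic memory is optimal for all of them.

### 1.1 Organization

Section 2 contains the definitions, earlier work and our main theorem. Section 3 analyzes a stopped random walk. We use it to decode HR for high privacy in Section 4, and for general $\varepsilon$ in Section 5. Section 6 proves the lower bounds, and Section 7 gives three extensions.

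## 2 Preliminaries

Let $k\ge2$, let $[k]=\{0,\dots,k-1\}$, and let $\Delta_k$ be the set of distributions on $[k]$. We write $e_x$ for the point mass at $x$, and $\log$ for the logarithm in base 2. The users hold independent symbols $X_1,X_2,\dots$ drawn from an unknown $p\in\Delta_k$.

**Private protocols.** Our lower bounds allow full interaction [15]. The server consults users adaptively, may return to a user many times, and decides when to stop. The transcript $\omega$ records all messages and the server's coins, which take values in countable sets. It determines the output $Y$ and the number $N$ of users consulted. The protocol is $\varepsilon$-LDP if changing one user's symbol changes the probability of each transcript by a factor of at most $e^\varepsilon$.

A user's messages depend only on that user's symbol and coins, and on earlier messages. So, given the symbols, the probability of a finite transcript is a product with one factor $f_{i,\omega}(X_i)$ for each user consulted. This is the standard rectangle property [3, 8]. Averaging over the symbols gives

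$$P_p(\omega)=c(\omega)\prod_{i=1}^{N(\omega)}\langle p,f_{i,\omega}\rangle. \tag{1}$$

We discard transcripts that are impossible for all inputs. Privacy then implies that every factor $f$ is positive, with $f(x)\le e^\varepsilon f(x')$ for all $x,x'$.

**LDP sampling.** The task is the following.

> An *$(m,\alpha)$-sampler* is a protocol whose output $Y\in[k]^m$ has law within total variation distance $\alpha$ of $p^{\otimes m}$, for every $p\in\Delta_k$.

The law is taken over the users' symbols and all coins. We measure cost in three ways.

- The *budget* is the largest possible value of $N$.
- The *mean cost* is $\sup_p\mathbb E_p[N]$.
- The *$s$-cost* is the least $n$ such that $P_p(N>n)\le s$ for all $p$.

The answers involve

$$I:=\frac{(e^\varepsilon-1)^2}{e^\varepsilon},\qquad d:=\frac{mk}{e^\varepsilon-1},\qquad \nu:=\frac{m^2k^2}{I}=e^\varepsilon d^2 .$$

Thus $\nu=\Theta(m^2k^2/\varepsilon^2)$ for $\varepsilon\le1$, and $\nu=\Theta(m^2k^2/e^\varepsilon)$ for $\varepsilon\ge1$.

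| | Budget | Mean cost | $0.01$-cost |
|---|---|---|---|
| Learn with HR, then sample | $\frac{k^2}{\varepsilon^2\alpha^2}$ | $\frac{k^2}{\varepsilon^2\alpha^2}$ | $\frac{k^2}{\varepsilon^2\alpha^2}$ |
| Ballot decoding of HR | $\frac{k^2}{\varepsilon^2\alpha^2}$ | $\frac{k^2}{\varepsilon^2\alpha}$ | $\frac{k^2}{\varepsilon^2}\log\frac1\alpha$ |
| Our lower bound, all protocols | $\frac{k^2}{\varepsilon^2\alpha^2}$ | $\frac{k^2}{\varepsilon^2\alpha}$ | $\frac{k^2}{\varepsilon^2}\log\frac1\alpha$ |

Table 1: Order of the number of users for one sample, when $\varepsilon\le1$ and $\alpha$ is small.

### 2.1 The privatization mechanism

We recall HR from [1, Section 5]. Put

$$B=2^{\lceil\log\min\{e^\varepsilon,2k\}\rceil-1},\qquad b=2^{\lceil\log(k/B+1)\rceil}.$$

Then $B<e^\varepsilon$, $b\le2k$ and $Bb\le4k$. A report $z=(g,c)\in[B]\times[b]$ consists of a block and a column. Each symbol $x$ has its own pair $(g_x,\rho_x)$, consisting of a block and a nonconstant row of Sylvester's Hadamard matrix $H_b$. Define

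$$\xi_x(g,c):=H_b(\rho_x,c)\,\mathbb I\{g=g_x\}\in\{-1,0,1\}.$$

A user holding $x$ sends $z$ with probability $e^\varepsilon/D$ if $\xi_x(z)=1$, and with probability $1/D$ otherwise, where $D=Bb+(e^\varepsilon-1)b/2$. By the orthogonality of the rows, a report $Z$ satisfies [1, Lemma 6]

$$\mathbb E[\xi_x(Z)]=\beta\,p(x),\qquad \beta:=\frac{e^\varepsilon-1}{2B+e^\varepsilon-1}\ \ge\ \frac{e^\varepsilon-1}{3e^\varepsilon}. \tag{2}$$

### 2.2 Previous Results

**Estimation.** The error of LDP distribution estimation is well understood, including its leading constant [23, 11, 20, 18]. Learning $p$ and then sampling gives the first row of Table 1. Lower bounds on the error do not apply to sampling, since an estimate can have large error and no bias. Wang et al. [22] compare the biases of several ways of making LDP estimates nonnegative. Jacob and Thiery [14] give general obstructions to estimators that are both nonnegative and exactly unbiased.

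**Private sampling.** Raskhodnikova, Sivakumar, Smith and Swanberg [21] introduced our task in the *central* model, where one sample costs $\Theta(k/\varepsilon\alpha)$ records. See [4] for several samples and [6] for sharp constants. For $\varepsilon\le1$ and one message per user, their lower bound can be combined with amplification by shuffling [10]. This gives the budget bound of Table 1 up to a logarithmic factor. Our argument has no such loss, and covers stopping, full interaction and large $\varepsilon$.

The name "locally private sampling" is also used for a different task, in which a single user holds an entire distribution [19, 2].

**Bernoulli factories.** Our decoder builds on methods for simulating one coin from another [17, 13]. In particular, Huber [13] uses a random walk to multiply an unknown probability by a constant, at a mean cost inversely proportional to the allowed slack, and proves this optimal. The same phenomenon lies behind our $1/\alpha$. Choosing an index at random and accepting it by a coin flip is the Bernoulli race of Dughmi et al. [9]. Our stopping boundary has the shape used in Lai's sequential tests [16].

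Lower bounds for a single coin cannot simply be added over the symbols, because each HR report informs the server about many symbols at once.

### 2.3 Motivation and Our Results

When privacy is very weak, sampling is easy. Randomized response alters a symbol with probability $(k-1)/(e^\varepsilon+k-1)$, so $m$ such reports already form an $(m,\alpha)$-sampler if $\alpha\ge d$. Our main theorem starts a constant factor below this threshold.

**Theorem 1.** *Let $\varepsilon>0$, $m\ge1$ and $0<\alpha\le10^{-4}\min\{1,d\}$. Among all $\varepsilon$-LDP $(m,\alpha)$-samplers:*

1. *the optimal budget is $\Theta(\nu/\alpha^2)$;*
2. *the optimal mean cost is $\Theta(\nu/\alpha)$;*
3. *if $e^\varepsilon\le2k$, the optimal $s$-cost is $\Theta\big(\frac{\nu}{s^2}\log\frac{2s}\alpha\big)$ for every $s\in[\alpha,0.01]$.*

*The constants are absolute. Ballot decoding of HR attains all these bounds simultaneously.*

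The upper bounds are Theorem 6, and the lower bounds follow from Theorem 7. Interaction and shared randomness thus save at most a constant factor over HR. The costs are quadratic in $m$. Also $\nu/\alpha\ge mk$ throughout the theorem, so at weak privacy the mean cost rises from at most $m$ to $\Omega(mk)$ as $\alpha$ decreases by a constant factor. We do not determine the $s$-cost for general $s$ when $e^\varepsilon>2k$.

The first item settles the question raised by the projection step.

**Corollary 2.** *Take $m=1$ and fix $n\ge1$ users. Over all $\varepsilon$-LDP protocols and all estimates $\hat p\in\Delta_k$,*

$$\inf\ \sup_p\ \|\mathbb E_p[\hat p]-p\|_1=\Theta\Big(\min\big\{1,\ d,\ \sqrt{\nu/n}\big\}\Big).$$

*Proof.* Drawing $Y$ from an estimate with bias $2\alpha$ gives a $(1,\alpha)$-sampler. Conversely, such a sampler gives the estimate $e_Y$, with bias at most $2\alpha$. Apply item 1 of Theorem 1, and use randomized response for the upper bound $O(d)$. □

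For $e^\varepsilon\le2k$, this is the order of the entire $\ell_1$ error of projected HR [1, Theorem 7].

## 3 A family of stopped walks

Let $S_j$ be the sum of $j$ independent $\pm1$ steps with mean $\mu\in[0,1]$. The ballot theorem [12, Chapter III] states that, for every attainable $h\ge1$,

$$\Pr(S_1>0,\dots,S_j>0\mid S_j=h)=h/j. \tag{3}$$

So the walk stays positive for $j$ steps with probability $\mathbb E[\max\{S_j,0\}]/j$, which tends to $\mu$. It therefore stays positive forever with probability exactly $\mu$. This turns an unknown drift into the probability of an event, but the event takes forever to observe. We approximate it as follows.

Fix an integer $\ell\ge0$, and put $h_i:=2^{i+1}\sqrt{\ell-i}$ for $0\le i\le\ell$. After each step $j\ge1$:

1. If $S_j\le0$, stop and *reject*.
2. Otherwise, if $j=4^i$ and $S_j\ge h_i$, stop and *accept*.

We call this the *ballot test*. Since $h_\ell=0$, its number of steps $L$ is at most $4^\ell$. Let $\pi(\mu)$ be the probability that it accepts.

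**Lemma 3.** *For all $\mu\in[0,1]$ and all integers $0\le i,r\le\ell$:*

- (a) $0\le\pi(\mu)-\mu\le4(1-\mu^2)2^{-\ell}$;
- (b) $\Pr(L>4^i)\le4^{-i}h_i\Pr(S_{4^i}<h_i)$;
- (c) $\mathbb E[\min\{L,4^r\}]\le10\cdot2^r\sqrt{\ell-r+1}$. *In particular,* $\mathbb E[L]\le10\cdot2^\ell$.

*Proof.* (a) Let the walk continue after the test stops. A walk that is always positive is accepted. Hence $\pi(\mu)-\mu$ is the probability that the walk is accepted and later returns to zero.

Partition this event according to the path up to the first return. Such a path has $t$ steps up and $t$ steps down, for some $t\ge1$. Its probability is therefore $(1-\mu^2)^t$ times its probability at zero drift. Summing over the paths,

$$0\le\pi(\mu)-\mu\le(1-\mu^2)\,\pi(0).$$

At zero drift, $\mathbb E[S_{4^i}^2]=4^i$, and Hoeffding's inequality gives $\Pr(S_{4^i}\ge h_i)\le e^{-2(\ell-i)}$. By (3) and Cauchy–Schwarz,

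$$\pi(0)\le\sum_{i=0}^\ell4^{-i}\,\mathbb E\big[S_{4^i}\mathbb I\{S_{4^i}\ge h_i\}\big]\le\sum_{i=0}^\ell2^{-i}e^{-(\ell-i)}\le\frac{2^{-\ell}}{1-2/e}\le4\cdot2^{-\ell}.$$

(b) If $L>4^i$, the walk is positive up to time $4^i$ and $S_{4^i}<h_i$. Apply (3).

(c) Group the terms of $\sum_{0\le j<4^r}\Pr(L>j)$ between consecutive powers of four. By (b),

$$\mathbb E[\min\{L,4^r\}]\le1+3\sum_{i<r}h_i=1+6\sum_{t=1}^r2^{r-t}\sqrt{\ell-r+t}.$$

Now use $\ell-r+t\le(\ell-r+1)t$ and $\sum_{t\ge1}2^{-t}\sqrt t\le\sqrt2$. □

## 4 Optimal sampling in the high privacy regime

Suppose that $\varepsilon\le\ln2$. Then $B=1$ and $\beta=(e^\varepsilon-1)/(e^\varepsilon+1)$. By (2), for each $x$ the values $\xi_x(Z_1),\xi_x(Z_2),\dots$ are the steps of a $\pm1$ walk with drift $\beta p(x)$.

---

**Ballot decoding for high privacy**

**Input:** $k$, $\ell$, and a stream of HR reports.

1. Choose $x\in[k]$ uniformly at random.
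2. Run the ballot test on the values $\xi_x(Z)$ of fresh reports.
3. If the test accepts, output $x$. Otherwise return to step 1.

---

**Performance.** The output law dominates nearly all of $p$.

**Theorem 4.** *For every $p$ and $x$,*

$$P_p(Y=x)\ge\Big(1-\frac{4k}{\beta2^\ell}\Big)p(x),\qquad\text{and}\qquad\mathbb E_p[N]\le\frac{10k\,2^\ell}\beta.$$

Taking $\ell=\lceil\log(4k/\alpha\beta)\rceil$ gives the mean cost in Table 1.

**Corollary 5.** *For $\varepsilon\le\ln 2$ and $0<\alpha<1$, HR admits a $(1,\alpha)$-sampler with mean cost at most $80k^2/\alpha\beta^2=O(k^2/\varepsilon^2\alpha)$.*

**Proof of Theorem 4.** Call one pass through the three steps a *trial*. The trials are i.i.d., and each outputs $x$ with probability $\pi(\beta p(x))/k$. By Lemma 3(a),

$$P_p(Y=x)=\frac{\pi(\beta p(x))}{\sum_y\pi(\beta p(y))}\ge\frac{\beta p(x)}{\beta+4k2^{-\ell}},$$

which implies the first claim. A trial succeeds with probability at least $\beta/k$. By Lemma 3(c), it reads at most $10\cdot2^\ell$ reports on average. Wald's identity gives the second claim. □

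### 4.1 Computation and memory

The users run HR unchanged. The server stores only $x$, $j$ and $S_j$, which take $O(\log(k/\varepsilon\alpha))$ bits. An entry of Sylvester's matrix is determined by the parity of the bitwise product of its two indices. Each report therefore costs one parity and a few counter operations, and no histogram is formed.

## 5 General privacy regimes

With several blocks, most reports say nothing about a given symbol. We skip those reports. To compensate for the unequal frequencies of the blocks, the first report of a trial chooses the block and also supplies the first step.

---

**Ballot decoding for general privacy**

**Input:** $k,\varepsilon,m,\alpha$, and a stream of HR reports.

Set $\ell=\lceil\log(384\,d/\alpha)\rceil$ and $\bar n=36\,d\,e^\varepsilon2^\ell$. Repeat the following trial until $m$ symbols have been output.

1. Read a report $(g,c)$, and choose $\rho\in[b]$ uniformly. If no symbol has the pair $(g,\rho)$, end the trial. Otherwise call that symbol $x$.
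2. Run the ballot test. Its first step is $\xi_x(g,c)$, and its later steps are the nonzero values $\xi_x(Z)$ of fresh reports.
3. If the test accepts, output $x$.

*Cutoff:* after $\lceil2\bar n/\alpha\rceil$ reports, stop and fill the remaining outputs with zeros.

---

### 5.1 Performance

**Theorem 6.** *Let $0<\alpha\le\min\{1,d\}$. Ballot decoding is an $(m,\alpha)$-sampler with budget $O(\nu/\alpha^2)$ and mean cost $O(\nu/\alpha)$. If $e^\varepsilon\le2k$, its $s$-cost is $O\big(\frac\nu{s^2}\log\frac{2s}\alpha\big)$ for every $s\in[\alpha,1]$.*

The proof is in Appendix A. The server stores one symbol and a constant number of counters, for a total of $O\big(\log\frac{mk}{\alpha\min\{\varepsilon,1\}}\big)$ bits.

## 6 Lower bounds

All three lower bounds come from one statement about the tail of $N$.

**Theorem 7.** *Let $0<\alpha\le s\le0.01$ and $32s(e^\varepsilon-1)\le m(k-1)$. If an $\varepsilon$-LDP $(m,\alpha)$-sampler satisfies $P_p(N>n)\le s$ for all $p$, then*

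$$n\ \ge\ \frac{m^2(k-1)^2}{2048\,I\,s^2}\,\ln\frac s{5\alpha}.$$

The probability that a sampler outputs $x$ must be roughly linear in $p(x)$, all the way down to zero. We show that with too few users it is nearly *log-convex* in $p(x)$. The two properties conflict at three masses close to $0$, $\tau$ and $2\tau$.

The next lemma is an analogue of the familiar fact that a Gaussian smoothing of a nonnegative function is log-convex up to a quadratic term. Its error is multiplicative, so it remains useful for events of probability about $1/k$.

**Lemma 8 (three-point inequality).** *Let $x\in[k]$, $p_0,q\in\Delta_k$ and $\tau,\eta>0$. Put*

$$T:=2\tau+(e^\varepsilon-1)\tau^2/\eta,\qquad p_t:=p_0+t(e_x-q),$$

*and suppose that $p_0\ge(T+\eta)q$ coordinatewise. Suppose that every factor in (1) satisfies $e^{-\varepsilon}\le f(x)/\langle q,f\rangle\le e^\varepsilon$, as it does in any $\varepsilon$-LDP protocol. Then every set $A$ of transcripts with $N\le n$ satisfies*

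$$P_{p_\tau}(A)^2\le\exp\big(2nI\tau^2/\eta^2\big)\,P_{p_0}(A)\,P_{p_T}(A).$$

*Proof.* For $0\le t\le T$, we have $p_t\in\Delta_k$ and $p_t\ge\eta q$. Consider one factor $f$, rescaled so that $\langle q,f\rangle=1$. Write $M=e^\varepsilon-1$ and $y=f(x)-1$, so that $-(1-e^{-\varepsilon})\le y\le M$. The numbers $F_t:=\langle p_t,f\rangle=F_0+ty$ are at least $\eta$, and

$$F_\tau^2-F_0F_T=\tau^2\,y\,\big(y-MF_0/\eta\big).$$

Note that $|y|\le M\le MF_0/\eta$. If $y\ge0$, the right side is at most zero. If $y<0$, it is at most

$$\tau^2(1-e^{-\varepsilon})\cdot\frac{2MF_0}\eta=\frac{2I\tau^2}\eta F_0\le\frac{2I\tau^2}{\eta^2}F_0F_T.$$

In both cases $F_\tau^2\le e^{2I\tau^2/\eta^2}F_0F_T$. Multiplying over the factors in (1) gives, for every $\omega\in A$,

$$P_{p_\tau}(\omega)\le e^{nI\tau^2/\eta^2}\sqrt{P_{p_0}(\omega)P_{p_T}(\omega)}.$$

Sum over $A$ and apply Cauchy–Schwarz. □

The shift of $T$ beyond $2\tau$ removes the contribution of factors with $y>0$. This is what gives the correct dependence on $\varepsilon$ when $\varepsilon$ is large.

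**Proof of Theorem 7.** Take $q=e_0$, $\eta=1/2$ and $\tau=16s/(m(k-1))$. The assumption on $s$ gives $T\le3\tau$. Choose $p(1),\dots,p(k-1)$ independently and uniformly from $\{0,\tau,T\}$, and give the remaining mass to the symbol $0$. Every resulting $p$ satisfies

$$1-p(0)\le\frac{48s}m\le\frac1{2m}. \tag{4}$$

For $x\ne0$, let $E_x\subseteq[k]^m$ be the set of sequences whose first nonzero entry is $x$. These sets are disjoint. Since $p(0)^i\ge1-i/(2m)$,

$$\tfrac34\,m\,p(x)\ \le\ p^{\otimes m}(E_x)=p(x)\sum_{i=0}^{m-1}p(0)^i\ \le\ m\,p(x). \tag{5}$$

Let $A_x$ be the event that $Y\in E_x$ and $N\le n$. For $t\in\{0,\tau,T\}$, define

$$a_t:=\sum_{x\ne0}\mathbb E\big[P_p(A_x)\,\big|\,p(x)=t\big]=3\,\mathbb E\Big[P_p\Big(\bigcup_{x\ne0:\ p(x)=t}A_x\Big)\Big],$$

where the expectations are over the choice of $p$. Apply the accuracy guarantee to the corresponding union of the sets $E_x$, and use (5). Together with $P_p(N>n)\le s$, this gives

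$$a_0\le3\alpha,\qquad a_T\le m(k-1)T+3\alpha\le51s,\qquad a_\tau\ge\tfrac34m(k-1)\tau-3\alpha-3s\ge6s.$$

Now fix $x$ and the masses of all other nonzero symbols. The three values of $p(x)$ give distributions $p_0,p_\tau,p_T$ as in Lemma 8, whose hypothesis $p_0(0)\ge T+\frac12$ follows from (4). Hence

$$P_{p_\tau}(A_x)\le e^{4nI\tau^2}\sqrt{P_{p_0}(A_x)P_{p_T}(A_x)}.$$

Average over the other masses, which are independent of $p(x)$, and sum over $x$. By Cauchy–Schwarz, $a_\tau^2\le e^{8nI\tau^2}a_0a_T$. Therefore

$$e^{8nI\tau^2}\ge\frac{36s^2}{153\,\alpha s}\ge\frac s{5\alpha},$$

and substituting $\tau$ proves the theorem. □

**Proof of the lower bounds in Theorem 1.** Since $\alpha\le10^{-4}\min\{1,d\}$ and $k-1\ge k/2$, Theorem 7 applies with $s=10\alpha$. So the $10\alpha$-cost is $\Omega(\nu/\alpha^2)$, and the budget is at least as large. By Markov's inequality, the $10\alpha$-cost is at most the mean cost divided by $10\alpha$. The mean cost is therefore $\Omega(\nu/\alpha)$.

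If $e^\varepsilon\le2k$ and $s\le0.01$, then $32s(e^\varepsilon-1)\le0.32(2k-1)\le k-1$. Thus Theorem 7 gives item 3 for $s\ge10\alpha$. For $\alpha\le s<10\alpha$, the $s$-cost is at least the $10\alpha$-cost. □

## 7 Extensions

The following results are proved in Appendix B.

**Individual distributions.** The factor $1/\alpha$ in the mean cost is caused by very rare symbols. Without them, the same decoder stops much earlier, and no sampler improves on it even at a single $p$.

**Theorem 9.** *Let $\varepsilon\le\ln2$, $m=1$ and $k\ge11$. For every $p$ with $\min_xp(x)\ge4\alpha^{1/3}$, ballot decoding satisfies*

$$\mathbb E_p[N]=O\Big(\frac{\log(1/\alpha)}{\varepsilon^2}\sum_x\frac1{p(x)}\Big).$$

*Every $\varepsilon$-LDP $(1,\alpha)$-sampler has $\mathbb E_p[N]$ of at least this order at the same $p$.*

**Large error.** Even a sample whose law has a $1\%$ overlap with $p$ needs the order of users that learning to constant accuracy needs.

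**Theorem 10.** *For every $\alpha<1$ there is $c>0$ such that, whenever $e^\varepsilon\le ck$, every $\varepsilon$-LDP $(1,\alpha)$-sampler has mean cost at least $ck^2/I$.*

**Approximate privacy.** A mechanism $Q$ is $(\varepsilon,\delta)$-LDP if $Q(A|x)\le e^\varepsilon Q(A|x')+\delta$ for all $A,x,x'$. Here each user sends one message, through a mechanism that may depend on earlier messages.

**Theorem 11.** *Let $0<\delta\le1$ and $0<\alpha\le10^{-4}\min\{1,d\}$. The optimal mean cost of an $(m,\alpha)$-sampler in this model is $\Theta(\min\{\nu/\alpha,\ m/\delta\})$.*

## A Proof of Theorem 6

We first analyze the decoder without the cutoff. Put

$$u_x=\Pr(\xi_x(Z)=1),\qquad v_x=\Pr(\xi_x(Z)=-1),\qquad w_x=u_x+v_x.$$

By (2), $u_x-v_x=\beta p(x)$. We claim that

$$\sum_xv_x\le4ke^{-\varepsilon}. \tag{6}$$

If $e^\varepsilon\le2k$, then $B\ge e^\varepsilon/2$, so $b\le8ke^{-\varepsilon}$. Each block contains fewer than $b$ symbols, so $\sum_xw_x\le b$. Since $v_x\le w_x/2$, (6) follows.

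If $e^\varepsilon>2k$, then $b=2$ and each block contains at most one symbol. The only report with $\xi_x(z)=-1$ then has probability $1/D\le e^{-\varepsilon}$ under every input, and (6) follows again.

**One trial.** A trial selects $x$ with probability $w_x/b$. Given this, the steps of its test, including the first, are i.i.d. with mean $\mu_x=\beta p(x)/w_x$. Each step after the first uses a geometric number of reports with mean $1/w_x$, independently of the signs.

By Lemma 3(a), the trial outputs $x$ with probability $w_x\pi(\mu_x)/b=(\beta p(x)+\gamma_x)/b$, where

$$0\le\gamma_x\le4w_x(1-\mu_x^2)2^{-\ell}=16\,\frac{u_xv_x}{w_x}\,2^{-\ell}\le16\,v_x2^{-\ell}.$$

**Accuracy.** The $m$ outputs are independent. Each equals $x$ with probability

$$\frac{\beta p(x)+\gamma_x}{\beta+\sum_y\gamma_y}\ge\Big(1-\frac1\beta\sum_y\gamma_y\Big)p(x).$$

By (2) and (6), their joint law is within $\frac m\beta\sum_y\gamma_y\le192\,d\,2^{-\ell}\le\alpha/2$ of $p^{\otimes m}$.

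**Mean cost and budget.** A trial succeeds with probability at least $\beta/b$, so the expected number of trials is at most $mb/\beta$. For $0\le r\le\ell$, let $N_r$ count the reports read in all trials, omitting those read after step $4^r$ of a test. Thus $N_\ell=N$. Let $L_x$ be the length of a test with drift $\mu_x$. By Wald's identity,

$$\mathbb E_p[N_r]\le\frac{mb}\beta\Big(1+\sum_x\frac{w_x}b\cdot\frac{\mathbb E[\min\{L_x,4^r\}]}{w_x}\Big)=\frac m\beta\Big(b+\sum_x\mathbb E[\min\{L_x,4^r\}]\Big). \tag{7}$$

Using Lemma 3(c), $b\le2k$ and $mk/\beta\le3de^\varepsilon$, we obtain

$$\mathbb E_p[N_r]\le\bar n\,2^{r-\ell}\sqrt{\ell-r+1}. \tag{8}$$

Since $2^\ell\le768\,d/\alpha$, we have $\mathbb E_p[N]\le\bar n=O(\nu/\alpha)$. By Markov's inequality, the cutoff changes the output with probability at most $\alpha/2$, and it never increases $N$. This proves the claims on accuracy, mean cost and budget.

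**The $s$-cost.** Suppose that $e^\varepsilon\le2k$. Then $d>1/2$ and $mb/\beta\le24d$. Let $t\ge0$ be the largest integer with $2^t\sqrt{t+1}\le s/\alpha$. Then $t\le\log(s/\alpha)\le\ell$, and we put $r=\ell-t$.

By Lemma 3(b) and Wald's identity, the expected number of tests longer than $4^r$ steps is at most

$$24d\cdot2^{1-r}\sqrt t\le\frac\alpha8\,2^t\sqrt t\le\frac s8.$$

So $N=N_r$ except with probability $s/8$. The maximality of $t$ gives $2^{-t}<2\alpha\sqrt{t+2}/s$, and hence $\mathbb E_p[N_r]\le2\bar n\alpha(t+2)/s$ by (8). By Markov's inequality, with probability at least $1-s$,

$$N\le\frac{4\bar n\alpha(t+2)}{s^2}=O\Big(\frac\nu{s^2}\log\frac{2s}\alpha\Big).\qquad\square$$

## B Proofs of the extensions

### B.1 Individual distributions (Theorem 9)

*Upper bound.* Consider a test with drift $\mu>0$. Let $\lambda=\log(2+2^\ell\mu)$, and let $r$ be the least integer with $2^r\mu\ge4\sqrt\lambda$. Then $2^r<8\sqrt\lambda/\mu$ and $\ell-r+1\le\lambda$. Lemma 3(c), applied at $\min\{r,\ell\}$, gives $\mathbb E[\min\{L,4^r\}]\le80\lambda/\mu$.

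For $r\le i<\ell$ we have $h_i\le\mu4^i/2$. By Lemma 3(b) and Hoeffding's inequality, the rest of $\mathbb E[L]$ is at most

$$\sum_{r\le i<\ell}3\cdot4^i\Pr(L>4^i)\le\frac3{2\mu}\sum_{i\ge r}\mu^24^i\,e^{-\mu^24^i/8}=O(1/\mu).$$

Thus $\mathbb E[L]=O(\lambda/\mu)$.

In the theorem, $\mu_x=\beta p(x)$ with $\beta=\Theta(\varepsilon)$. Also $2^\ell\mu_x=O(k/\alpha)$ and $k\le\alpha^{-1/3}$, so $\lambda=O(\log(1/\alpha))$. Substitute these bounds into (7) with $r=\ell$.

*Lower bound.* Let $x$ have $p(x)\le1/8$. Apply Lemma 8 with $\tau=p(x)$, $\eta=1/2$, and $q=p_0$ equal to $p$ conditioned on avoiding $x$. Then $p_\tau=p$ and $T\le1/2$. Accuracy gives $P_{p_0}(Y=x)\le\alpha$. For $n_x=\ln(1/\alpha)/(32Ip(x)^2)$, the lemma yields

$$P_p(Y=x,\ N\le n_x)\le\alpha^{3/8}.$$

Hence $P_p(Y=x,\ N>n_x)\ge p(x)-\alpha-\alpha^{3/8}\ge p(x)/2$. These events are disjoint, so

$$\mathbb E_p[N]\ge\frac{\ln(1/\alpha)}{64I}\sum_{x:\ p(x)\le1/8}\frac1{p(x)}.$$

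The omitted symbols contribute at most $56$ to $\sum_x1/p(x)$, while the full sum is at least $k^2\ge121$. □

### B.2 Large error (Theorem 10)

Put $\eta=(1-\alpha)/11$, $w=\eta^3$ and $\tau=(1-6\eta)/(w(k-1))$, and let $T$ be as in Lemma 8. If $c$ is small enough in terms of $\alpha$, then $e^\varepsilon\le ck$ implies $T\le3\tau\le\eta^3$.

Independently for each $x\ne0$, let $p(x)$ equal $\tau$ with probability $w$, equal $T$ with probability $\eta w$, and equal $0$ otherwise. Let $G_x$ be the event that $\sum_{y\notin\{0,x\}}p(y)\le1-2\eta$. This sum has mean at most $1-3\eta$ and variance at most $T$, so $\Pr(G_x)\ge1-\eta$ by Chebyshev's inequality. On $G_x$, giving the remaining mass to $0$ defines a distribution for each value of $p(x)$, and Lemma 8 applies with $q=e_0$.

Let $n=\eta^2/(2I\tau^2)$, let $s=\sup_pP_p(N>n)$, and define

$$a_t:=\sum_{x\ne0}\mathbb E\big[\mathbb I\{G_x\}\,P_p(Y=x,\ N\le n)\,\big|\,p(x)=t\big].$$

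As in Theorem 7, the lemma and Cauchy–Schwarz give $a_\tau^2\le e\,a_0a_T$.

The product of $a_t$ and the prior probability of the level $t$ is the probability that $N\le n$ and $Y$ lies in the set $\{x\ne0: p(x)=t\text{ and }G_x\text{ holds}\}$. Hence $a_0\le2$ and $a_T\le1/(\eta w)$, and so $wa_\tau\le\sqrt{2e}\,\eta\le3\eta$. On the other hand, accuracy gives

$$wa_\tau\ge(1-6\eta)(1-\eta)-\alpha-s\ge4\eta-s.$$

Thus $s\ge\eta$. The mean cost is at least $\eta n$, which is at least $ck^2/I$ for small enough $c$. □

### B.3 Approximate privacy (Theorem 11)

*Upper bound.* A user may reveal their symbol with probability $\delta$ and send a blank otherwise. This yields $m$ exact samples at mean cost $m/\delta$. Use either this protocol or Theorem 6.

*Lower bound.* Let a sampler have mean cost $n_0$. We may assume that $n_0\le m/(960\delta)$. We use the standard replacement of an approximately private mechanism by a pure one (see [5]), taking care to leave the symbol $0$ untouched.

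For each mechanism $Q$ and each $x\ne0$, clip $Q(\cdot|x)$ coordinatewise to the range between $e^{-\varepsilon}Q(\cdot|0)$ and $e^\varepsilon Q(\cdot|0)$. This removes mass $\delta_1\le\delta$ and adds mass $\delta_2\le\delta$. Restore the total to one within the same range, at a further $\ell_1$ cost of $|\delta_1-\delta_2|$. The result is within total variation distance $\max\{\delta_1,\delta_2\}\le\delta$ of $Q(\cdot|x)$.

Couple the original and modified protocols. They can first disagree only at a user with a nonzero symbol. Whether the $i$th user is consulted does not depend on $X_i$, so the probability of any disagreement is at most

$$\sum_iP_p(N\ge i)\,(1-p(0))\,\delta\le n_0(1-p(0))\,\delta.$$

Put $s=20\alpha$. For distributions satisfying (4), this bound is at most $\alpha$. On these distributions, the modified protocol therefore has error at most $2\alpha$. It also stops within $n=n_0/(19\alpha)$ users except with probability $19\alpha+\alpha=s$.

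The proof of Theorem 7 uses only distributions satisfying (4). Its only use of privacy is the condition $e^{-\varepsilon}\le f(x)/f(0)\le e^\varepsilon$, which the modified protocol satisfies. Applying that proof with error $2\alpha$ gives $n=\Omega(\nu/\alpha^2)$, and hence $n_0=\Omega(\nu/\alpha)$. □
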